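\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\toDist}{\xrightarrow{\mathrm{d}}}
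\newcommand{\DlX}{\Delta_\ell X}

\title{Non-Gaussian limit theorems for the multilevel Monte Carlo
Euler method for stopped elliptic diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic law of the variance minimizing multilevel
Monte Carlo (MLMC) estimator for exit probabilities, exit times and
barrier options. The setting is a smooth uniformly elliptic diffusion on a
finite time interval, stopped on leaving a smooth bounded domain or a
half-line. It is approximated by the Euler scheme, with the boundary
checked at grid points only and a finest step of order $\epsilon^2$ for
the tolerance $\epsilon$. For every non-constant bounded payoff that is
$C^2$ at exit and Lipschitz at the final time, the central limit theorem
(CLT) fails along every sequence of tolerances. The normalized estimator
instead oscillates through a family of explicit infinitely divisible laws
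with no Gaussian component. It follows that the threshold in the tail
condition of Hoel and Krumscheid's CLT cannot be raised by any factor
tending to infinity. In the same setting, sample sizes chosen from Gaussian
quantiles miss a small prescribed probability of statistical error by a
power, and no deterministic allocation of samples restores the CLT at the
standard cost $\cO(\epsilon^{-3})$.
\end{abstract}

\section{Introduction}

Error bars for multilevel Monte Carlo (MLMC)
estimators~\cite{Heinrich,Giles08,Giles15} are usually computed from
Gaussian quantiles. Hoel and Krumscheid~\cite{HK} justified this practice
in great generality. Let $\alpha$, $\beta$ and $\gamma$ be the rates of the
bias, the variance and the cost. Their central limit theorem (CLT) needs no
further hypothesis when $\beta>\gamma$, and for $\beta\le\gamma$ it relies
on a tail condition that is weaker than uniform integrability.

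We show that the threshold in this condition has the best possible order,
and that the obstruction occurs in a standard application of MLMC, the
Euler scheme for a diffusion stopped at a boundary. There the finest
levels use an unbounded number of samples, but on average only boundedly
many of them are of non-negligible size. We identify all the resulting
limit laws.

\subsection{Main result}

Let $W$ be a Brownian motion in $\bR^{d'}$ with filtration $(\cF_t)$, and
let $Y$ solve
\[
 dY=a(Y)\,dt+b(Y)\,dW,\qquad Y(0)=y_0\in D\subset\bR^d .
\]
For $T>0$ and $\tau:=\inf\{t\ge0: Y(t)\notin D\}$, the quantity of interest
is
\begin{equation}\label{eq:X}
 X:=g(\tau,Y(\tau))\ind{\tau\le T}+f(Y(T))\ind{\tau>T}.
\end{equation}

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(i)] The coefficients $a$ and $b$ are of class $C_b^\infty$, and
$bb^\top$ is uniformly positive definite.
\item[(ii)] The set $D$ is bounded, open and connected with $C^\infty$
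boundary, or $d=1$ and $D$ is an open half-line.
\item[(iii)] The function $f$ is bounded and Lipschitz,
$g\in C_b^2([0,T]\times\bR^d)$, and $X$ is not almost surely constant.
\end{itemize}
\end{assumption}

We do not require $f=g(T,\cdot)$ on $\partial D$. Let $Y^h$ be the
continuous-time Euler scheme with step $h$ driven by $W$, and let
$\tau^h:=\min\{t\in h\bN:Y^h(t)\notin D\}$. Fix $h_0$ with $T/h_0\in\bN$,
put $h_\ell:=2^{-\ell}h_0$, and define $X_\ell$ by~\eqref{eq:X} with
$(Y^{h_\ell},\tau^{h_\ell})$ in place of $(Y,\tau)$. We write
$\DlX:=X_\ell-X_{\ell-1}$, where $X_{-1}:=0$, and $V_\ell:=\Var(\DlX)$. A
sample of $\DlX$ is assigned a cost $C_\ell>0$ such that $2^{-\ell}C_\ell$
has a finite positive limit.

\begin{definition}[Variance minimizing MLMC estimator]\label{def:mlmc}
Let $K>0$, and let $L=L(\epsilon)$ be integers with
$h_L=\Theta(\epsilon^2)$ as $\epsilon\downarrow0$. With mutually
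independent copies $\DlX^i$ of $\DlX$, set
\begin{equation}\label{eq:A}
 \cA_{ML}:=\sum_{\ell=0}^L\frac1{M_\ell}\sum_{i=1}^{M_\ell}\DlX^i,
\end{equation}
where
\begin{equation}\label{eq:M}
 M_\ell:=\max\Big(\Big\lceil K\epsilon^{-2}\sqrt{V_\ell/C_\ell}\,S_L
 \Big\rceil,1\Big),\qquad S_k:=\sum_{\ell=0}^k\sqrt{V_\ell C_\ell}.
\end{equation}
The normalized estimator is
$\widehat\cA_{ML}:=(\cA_{ML}-\bE[X_L])/\sqrt{\Var(\cA_{ML})}$.
\end{definition}

The choice of $L$ reflects the weak order $\alpha=1/2$ of the scheme, which
in general cannot be improved~\cite{GM}. The estimator of~\cite{HK} for
this value of $\alpha$ is the case $K=1$,
$L=\max(\lceil2\log_2(c_\alpha/\epsilon)\rceil,1)$, where $c_\alpha$ is the
constant in the bias bound.

\begin{theorem}[Main result]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\mu$ be the measure on
$\bR\setminus\{0\}$ given by~\eqref{eq:mu} below.
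\begin{itemize}
\item[(i)] The measure $\mu$ has bounded support,
$v:=\int x^2\,d\mu\in(0,\infty)$, and
\[
 |\bE[X-X_\ell]|=\cO(h_\ell^{1/2}),\qquad V_\ell\sim v\,h_\ell^{1/2}.
\]
\item[(ii)] Let $J_0,J_1,\dots$ be independent L\'evy processes with
$\log\bE[e^{iuJ_j(t)}]=t\int(e^{iux}-1-iux)\,\mu(dx)$. Put
$c_*:=(1-2^{-1/4})^{-1}$ and
\begin{equation}\label{eq:Xi}
 \Xi(t):=\sum_{j=0}^\infty2^{-3j/4}J_j(2^{5j/4}t),\qquad
 \widehat\Xi(t):=\frac{\Xi(t)}{\sqrt{c_*vt}},\qquad
 \lambda(\epsilon):=\frac{c_*vh_L}{\epsilon^2}.
\end{equation}
For fixed $K$, the estimator of Definition~\ref{def:mlmc} satisfies
$\Var(\cA_{ML})\sim\epsilon^2/K$ and
\begin{equation}\label{eq:main}
 \lim_{\epsilon\downarrow0}\,\sup_{x\in\bR}
 \Big|\bP\big(\widehat\cA_{ML}\le x\big)
 -\bP\big(\widehat\Xi(K\lambda(\epsilon))\le x\big)\Big|=0 .
\end{equation}
\item[(iii)] For fixed $K$, there is no sequence $\epsilon_n\downarrow0$
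along which $\widehat\cA_{ML}$ has a Gaussian limit. Moreover,
$\widehat\cA_{ML}$ does not converge in distribution as
$\epsilon\downarrow0$.
\end{itemize}
\end{theorem}

The measure $\mu$ records the change in the payoff when one of two coupled
schemes stops at the boundary and the other survives to make an excursion
into $D$. Most of the work lies in Theorem~\ref{thm:levels}, which shows
that $\mu$ is the limit of $h_\ell^{-1/2}\bP(\DlX\in\cdot)$ away from the
origin.

\begin{remark}[Sharpness of the tail condition]\label{rem:sharp}
For $\beta<\min(\gamma,2\alpha)$ and $S_\ell\to\infty$, the CLT
in~\cite[Theorem~1.1(iv)]{HK} has two hypotheses beyond the rate
assumptions. One is a lower bound on $S_\ell$ of order
$2^{(\gamma-\upsilon)\ell/2}$ for some $\upsilon\in[\beta,2\alpha)$. The
other, when $\gamma=2\alpha$, reads
\begin{equation}\label{eq:tail}
 \lim_{\ell\to\infty}\bE\bigg[\frac{|\DlX-\bE[\DlX]|^2}{V_\ell}\,
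 \ind{|\DlX-\bE[\DlX]|^2/V_\ell>\nu S_\ell^2}\bigg]=0
 \qquad\text{for all }\nu>0 .
\end{equation}
Our rates are $(\alpha,\beta,\gamma)=(1/2,1/2,1)$, and the normalization
$V_0>0$ of~\cite{HK} holds if we start from a fine enough level. Since
$S_\ell=\Theta(2^{\ell/4})$, the first hypothesis holds with
$\upsilon=3/4$. Furthermore, $V_\ell S_\ell^2$ has a positive limit and the
$\DlX$ are uniformly bounded, so the limit in~\eqref{eq:tail} is zero for
all sufficiently large $\nu$. Yet the CLT fails. Hence ``all $\nu>0$''
cannot be weakened to ``all large $\nu$'', and the threshold $S_\ell^2$
cannot be multiplied by any sequence tending to infinity, even for
uniformly bounded $X_\ell$.
\end{remark}

\subsection{Probability of failure}

Suppose that the statistical error may exceed $\epsilon$ only with
probability $\delta$. The Gaussian approximation suggests taking
$K=K_\delta$, where $\bP(|\cN(0,1)|\ge\sqrt{K_\delta})=\delta$. As
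$\delta\downarrow0$ the sample sizes grow and the limit laws approach the
normal law, so one might hope that the choice becomes accurate. However,
the relevant quantile moves into the tail at the same time.

\begin{corollary}\label{cor:failure}
Let Assumption~\ref{ass} hold and fix the function $L(\epsilon)$ in
Definition~\ref{def:mlmc}. There are $q<1$ and $\delta_0>0$ such that, for
all $\delta\in(0,\delta_0)$, the estimator with $K=K_\delta$ satisfies
\[
 \liminf_{\epsilon\downarrow0}
 \bP\big(|\cA_{ML}-\bE[X_L]|\ge\epsilon\big)\ge\delta^{\,q}.
\]
\end{corollary}

\subsection{Other sample allocations}

The estimator above costs $\Theta(\epsilon^{-3})$. The mass-shifted
estimator of~\cite{HK} does satisfy the CLT, and it is more expensive by a
factor $\log(1/\epsilon)^{1+\xi}$ with $\xi>0$. For each problem in our
class, this factor can be made to grow arbitrarily slowly, but it cannot be
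made bounded.

\begin{theorem}\label{thm:alloc}
Let Assumption~\ref{ass} hold. Along a sequence $\epsilon\downarrow0$,
consider estimators~\eqref{eq:A} with arbitrary deterministic $L$ and
$M_0,\dots,M_L\ge1$ such that
\[
 h_L=\cO(\epsilon^2),\qquad\Var(\cA_{ML})=\cO(\epsilon^2),\qquad
 \sum_{\ell=0}^LM_\ell C_\ell=\cO(\epsilon^{-3}).
\]
Then $\widehat\cA_{ML}$ does not converge to $\cN(0,1)$. Conversely, if
$K=K(\epsilon)\to\infty$ in Definition~\ref{def:mlmc}, then
$\widehat\cA_{ML}\toDist\cN(0,1)$, and the cost is
$\cO(K(\epsilon)\epsilon^{-3})$.
\end{theorem}

Corollary~\ref{cor:failure} and Theorem~\ref{thm:alloc} are proved in
Section~\ref{sec:conseq}.

\subsection{Literature review}

Before~\cite{HK}, Gaussian limits for MLMC were obtained under uniform
integrability or higher moment conditions~\cite{BK,Collier,DL,GLP}. In
particular, Ben Alaya and Kebaier~\cite{BK} treat the multilevel Euler
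method without a boundary, and we use their limit theorem for the
difference of two Euler schemes. The obstruction to the CLT described
in~\cite[Example~2.1]{HK} is a bounded number of samples on the finest
level. It is absent here, since $M_L=\Theta(\epsilon^{-1})$. Stable laws
enter the analysis of randomized MLMC in~\cite{ZBG} for another reason,
namely an infinite expected cost per sample. That a large kurtosis of
$\DlX$ hampers variance estimation is well known~\cite{Giles15}.

For stopped diffusions, the MLMC literature gives upper bounds on $V_\ell$.
These are $\cO(h_\ell^{1/2-\eta})$ for every $\eta>0$ for barrier
options~\cite{GHM}, and $\cO(h_\ell^{1/2}|\log h_\ell|^{1/2})$ for exit
times~\cite{Higham}, where the logarithm can be removed by~\cite{BGG}.
Giles and Bernal~\cite{GB} explain these rates by observing that one path
outlives the other by a time of order one with probability about
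$h_\ell^{1/2}$. They condition on the first coarse time by which either
path has stopped, and we borrow this decomposition from them.

For a single Euler scheme, Gobet and Menozzi~\cite{GM} found the limit law
of the overshoot and the leading term of the bias. Estimates like those of
Lemma~\ref{lem:one} appear in~\cite{BGG,GM}, and the expansion used in
Lemma~\ref{lem:local} adapts that of~\cite{GM} to starting points next to
the boundary. The asymptotically uniform position of a grid relative to a
Brownian random time is used in~\cite{AGP,DiekerLagos}, and the probability
that a grid misses a crossing by a L\'evy process is studied in~\cite{BI}.
To our knowledge, neither the limit measure $\mu$ for the coupled schemes
nor a limit law for this MLMC estimator was known. The conclusion takes a
simple form for Brownian motion.

\begin{example}\label{ex:bm}
Let $Y=W$ be scalar, $D=(-\infty,1)$, $g=1$ and $f=0$, so that
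$\bE[X]=\bP(\max_{[0,T]}W\ge1)$. The Euler scheme is exact and the grids
are nested. Hence $\DlX\in\{0,1\}$, and Theorem~\ref{thm:levels} gives
$\mu=v\delta_1$ and $\bP(\DlX=1)\sim vh_\ell^{1/2}$. For $K=1$ the limit
laws are normalizations of
\[
 \sum_{j=0}^\infty2^{-3j/4}\big(N_j-\bE[N_j]\big),\qquad
 N_j\sim\operatorname{Poisson}(2^{5j/4}v\lambda)\ \text{independent},
\]
where $N_j$ is the limiting number of nonzero samples on level $L-j$.

The bias is asymptotic to $vh_L^{1/2}/(\sqrt2-1)$. If $L$ is the first
level with bias at most $\epsilon$, then
\[
 \limsup_{\epsilon\downarrow0}v\lambda(\epsilon)
 \le c_*(\sqrt2-1)^2=1.078\ldots
\]
Thus, for all small $\epsilon$, with probability greater than $1/3$ every
one of the $\Theta(\epsilon^{-1})$ samples on the finest level is zero.
\end{example}

\subsection*{Applications and scope}

Besides exit probabilities, Assumption~\ref{ass} covers the exit time
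$\tau\wedge T$ (take $g(t,y)=t$ and $f=T$), point values of solutions to
parabolic Dirichlet problems, and knock-out options with rebates. One
example is the Black--Scholes up-and-out call in logarithmic coordinates.
Our results do not cover schemes with boundary shifts~\cite{GM}, Brownian
bridge corrections or path splitting~\cite{GB}, which have different rates.

\section{Theory}

In this section we construct $\mu$, study one and then two Euler schemes
near the boundary, and finally sum over the levels. Assumption~\ref{ass} is
in force throughout. The letters $c$ and $C$ denote positive constants that
do not depend on the step $h\in\{h_\ell\}$, which we take to be small.

Choose $r_0\in(0,1/2)$ and $\rho\in C_b^\infty(\bR^d)$ such that
$D=\{\rho>0\}$, the function $\rho$ is the signed distance to $\partial D$
within distance $r_0$ of $\partial D$, and $|\rho|>r_0$ elsewhere. The
function $\sigma:=|b^\top\nabla\rho|$ is bounded away from zero on
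$\{|\rho|\le r_0\}$. The stopped points
\[
 Z:=(\tau\wedge T,Y(\tau\wedge T)),\qquad
 Z^h:=(\tau^h\wedge T,Y^h(\tau^h\wedge T))
\]
lie in the closed set $\cZ:=([0,T]\times D^c)\cup(\{T\}\times D)$. Let $F$
equal $g$ on the first part of $\cZ$ and $f$ on the second. Then $X=F(Z)$
and $X_\ell=F(Z^{h_\ell})$, and $F$ is continuous off the corner
$\Gamma:=\{T\}\times\partial D$. We also put
$\cP:=((0,T)\times\partial D)\cup(\{T\}\times D)$. A subscript on $\bP$ or
$\bE$ indicates the starting point.

We use the following known results. For (a) see~\cite[Ch.~10]{KP}, part (b)
is~\cite[Theorem~3]{BK}, and (c) and (d) are classical parabolic
theory~\cite[Chs.~1--3]{Friedman}, \cite[Ch.~IV]{LSU}.

\begin{theorem}\label{thm:known}\leavevmode
\begin{itemize}
\item[(a)] For every $p\ge1$,
$\|\sup_{t\le T}|Y^h(t)-Y(t)|\|_{L^p}\le C_p\sqrt h$, uniformly in the
starting point.
\item[(b)] The processes $h^{-1/2}(Y^h-Y^{2h})$ converge stably in law in
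$C([0,T];\bR^d)$ to the solution of
\[
 dU=\nabla a(Y)U\,dt+\sum_j\nabla b_j(Y)U\,dW^j
 +\frac1{\sqrt2}\sum_{i,j}\nabla b_j(Y)b_i(Y)\,d\widetilde W^{ij},
 \qquad U(0)=0 .
\]
Here the $b_j$ are the columns of $b$, and $\widetilde W$ is a standard
Brownian motion independent of $W$.
\item[(c)] The transition density of $Y$ has a Gaussian upper bound. The
density at time $T$ of the killed process is smooth on $\overline D$ and
vanishes on $\partial D$. Consequently, for $r\le r_0$, $0<t\le T$ and all
$y$,
\[
 \bP_{0,y}(|\rho(Y(t))|\le r)\le Cr/\sqrt t,\qquad
 \bP(\tau>T,\ \rho(Y(T))\le r)\le Cr^2 .
\]
Moreover, $\tau$ has a bounded density on $[0,T]$.
\item[(d)] For $G\in C_c^\infty(\bR^{1+d}\setminus\Gamma)$, the function
$u_G(s,y):=\bE_{s,y}[G(Z)]$ belongs to
$C_b^\infty([0,T]\times\overline D)$, solves the backward Kolmogorov
equation, and equals $G$ on $\overline\cP$. Suppose that $G\ge0$ and that
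$G$ is positive at a point of $\cP\cap\{t>s\}$. Then $u_G(s,\cdot)>0$ in
$D$ (strong maximum principle), and the inward normal derivative of
$u_G(s,\cdot)$ is positive at each $y\in\partial D$ with $G(s,y)=0$ (Hopf's
lemma).
\end{itemize}
\end{theorem}

\subsection{The limit measure}\label{sec:mu}

The first ingredient of $\mu$ describes excursions from the boundary. For
$z=(s,y)\in[0,T)\times\partial D$, Theorem~\ref{thm:known}(d) shows that
\[
 \bn_z(G):=\lim_{r\downarrow0}r^{-1}\bE_{s,y+r\nabla\rho(y)}[G(Z)]
 =\nabla\rho(y)\cdot\nabla_yu_G(s,y)
\]
is a positive linear functional on
$C_c^\infty(\bR^{1+d}\setminus(\Gamma\cup\{z\}))$. It therefore defines a
Radon measure $\bn_z$, carried by
$\overline\cP\setminus(\Gamma\cup\{z\})$. This is the intensity of the
endpoint of an excursion that starts at $z$.

The second ingredient is a Brownian model of the two schemes at the
boundary. Here and below, $+$ refers to the fine scheme and $-$ to the
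coarse one. Let $B$ be a standard scalar Brownian motion, and let
$\Upsilon$ be independent of $B$ and uniform on $[0,2)$. For $w\in\bR$ put
$B^-:=1+|w|+B$ and $B^+:=B^-+w$. Define
\[
 t^+:=\min\{t\ge0:t\in\Upsilon+\bZ,\ B^+(t)\le0\},\qquad
 t^-:=\min\{t\ge0:t\in\Upsilon+2\bZ,\ B^-(t)\le0\},
\]
and let $\vartheta$ be $t^+\wedge t^-$ rounded up to $\Upsilon+2\bZ$. For
$r\ge0$ let
\[
 N_r:=\min\{k\ge1:r+B(k)\le0\},\qquad H(r):=-\bE[B(N_r)] .
\]
The overshoot $|r+B(N_r)|$ is stochastically dominated by $|B(1)|$ and is
almost surely continuous at any given $r$. Hence $H$ is continuous and
$r<H(r)\le r+1$. With $H_+:=H$ and $H_-(r):=\sqrt2H(r/\sqrt2)$, set
\begin{equation}\label{eq:Lambda}
 \Lambda^\pm:=\ind{t^\pm>\vartheta}H_\pm(B^\pm(\vartheta)),\qquad
 \kappa_\pm(w):=\bE[\Lambda^\pm].
\end{equation}
We have $\kappa_-(w)>0$ for all $w$. Indeed, with positive probability
$B^+$ is negative at time $\Upsilon+1$ while $B^-$ is positive at times
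$\Upsilon$ and $\Upsilon+2$.

Finally, on $\{\tau<T\}$ let
$w^\star:=\nabla\rho(Y(\tau))\cdot U(\tau)/\sigma(Y(\tau))$. For measurable
$\psi\ge0$ with $\psi(0)=0$ we define
\begin{equation}\label{eq:mu}
 \int\psi\,d\mu:=\sum_\pm\bE\bigg[\ind{\tau<T}\,\sigma(Y(\tau))\,
 \kappa_\pm(w^\star)\int\psi\big(\pm(F(z')-F(Z))\big)\,\bn_Z(dz')\bigg].
\end{equation}

\subsection{One scheme near the boundary}

Start the scheme at $(s,y)$, where $s\le T$ is a grid time and $y\in D$.
Write
\[
 \zeta:=\tau^h\wedge T-s,\qquad N:=\zeta/h,\qquad
 R_k:=h^{-1/2}\rho(Y^h(s+kh)).
\]

\begin{lemma}\label{lem:one}
Uniformly in the starting point,
\begin{itemize}
\item[(i)] $\bE_{s,y}[e^{-2R_N}]\le C$;
\item[(ii)] $\bP_{s,y}(\zeta\ge t)\le C(\rho(y)+\sqrt h)/\sqrt t$ for all
$t>0$;
\item[(iii)]
$\bE_{s,y}\big[\zeta+|Z^h-(s,y)|^{3/2}\big]\le C(\rho(y)+\sqrt h)$.
\end{itemize}
Moreover, for $y\in\partial D$, $0<r\le r_0$ and $0<t\le T$,
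\begin{equation}\label{eq:contsurv}
 \bP_{0,y}\Big(\min_{[0,t]}\rho(Y)>-r\Big)\le Cr/\sqrt t .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bE_k$ denote expectation given $\cF_{s+kh}$, and let
$\xi_k:=R_{k+1}-R_k$. Since $\rho$ is Lipschitz and the coefficients are
bounded, $\bE_k[e^{2|\xi_k|}]\le C$. By Taylor's formula, $\xi_k$ differs
by $\cO(\sqrt h)$ in conditional $L^2$ from a centered Gaussian variable
with standard deviation $\sigma(Y^h(s+kh))$. The inequality
$e^{-x}\ge1-x+\frac12\min(x,0)^2$ therefore gives a constant $A_0$ such
that
\begin{equation}\label{eq:sub}
 \bE_k[e^{-\eta\xi_k}]\ge1+c\eta^2\qquad\text{if }
 0<\sqrt hR_k\le r_0\text{ and }A_0\sqrt h\le\eta\le1 .
\end{equation}

(i) For $k<N$, inequality~\eqref{eq:sub} with $\eta=1$ yields
$\bE_k[e^{-R_{k+1}}]\ge(1+c)(e^{-R_k}-e^{-r_0/\sqrt h})$, the right-hand
side being negative if $\sqrt hR_k>r_0$. Summing over at most $T/h$ steps,
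we obtain
\[
 \bE\Big[\sum_{k<N}e^{-R_k}\Big]\le C\big(1+\bE[e^{-R_N}]\big).
\]
On the other hand, $e^{-2R_N}\le1+\sum_{k<N}e^{-2R_{k+1}}$, and
$\bE_k[e^{-2R_{k+1}}]\le Ce^{-R_k}$ for $k<N$. The finite number
$m:=\bE[e^{-2R_N}]$ thus satisfies $m\le C(1+\sqrt m)$, which proves (i).

(ii) Since $\zeta\le T$, it suffices to treat
$h\le t\le\min(A_0^{-2},r_0^2)$. Put $\eta:=\sqrt{h/t}$ and
$N':=N\wedge\min\{k\ge0:\eta R_k\ge1\}$. For $k<N'$,
inequality~\eqref{eq:sub} applies and $e^{-\eta R_k}\ge e^{-1}$. Summation
gives
\[
 \bE[1-e^{-\eta R_{N'}}]+c\eta^2\bE[N']\le1-e^{-\eta R_0}\le\eta R_0 .
\]
If $R_{N'}<0$, then $N'=N$, and $e^{-\eta R_N}-1\le\eta e^{-R_N}$ by
convexity. In all cases, therefore,
\[
 1-e^{-\eta R_{N'}}\ge(1-e^{-1})\ind{\eta R_{N'}\ge1}-\eta e^{-R_N}.
\]
Using (i) and Markov's inequality, we conclude that
\[
 \bP(\zeta\ge t)\le\bP(\eta R_{N'}\ge1)+\bP(N'\ge\eta^{-2})
 \le C\eta(R_0+1).
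\]

(iii) Integrating (ii) gives
$\bE[\zeta^{3/4}]\le C(\rho(y)+\sqrt h)\int_0^Tt^{-3/4}\,dt$. The claim
follows from $\zeta\le T$ and the Burkholder--Davis--Gundy inequality.

The proofs of (i) and (ii) apply with the same constants to the function
$\rho+r$ and the domain $\{\rho>-r\}$. Letting $h\to0$ in the resulting
version of (ii) gives~\eqref{eq:contsurv}.
\end{proof}

The next lemma describes the rare long lives of a scheme that starts at
distance $\cO(\sqrt h)$ from the boundary.

\begin{lemma}\label{lem:local}
Let $z=(s,y)\in[0,T)\times\partial D$. Along a sequence $h\to0$, let
$z_h=(s_h,y_h)\to z$, where $s_h$ is a grid time, $y_h\in D$ and
$\rho(y_h)=\cO(\sqrt h)$. Let $G\colon\cZ\to\bR$ be bounded and continuous
off $\Gamma$, and let the measurable functions $G_h$ converge uniformly to
$G$. If all these functions vanish on a common neighborhood of $z$, then
$\bn_z(|G|)<\infty$ and
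\[
 h^{-1/2}\bE_{z_h}[G_h(Z^h)]
 -\sigma(y)\,H\Big(\frac{\rho(y_h)}{\sigma(y)\sqrt h}\Big)\,\bn_z(G)
 \longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Passing to subsequences, we may assume that $R_0\to\sigma(y)r$ for some
$r\ge0$.

First let $G_h=G\in C_c^\infty(\bR^{1+d}\setminus(\Gamma\cup\{z\}))$.
Extend $u_G$ to a function $u\in C_b^\infty([0,T]\times\bR^d)$. By Taylor's
formula and the backward equation, an Euler step that starts in $D$ changes
the mean of $u$ by $\cO(h^2)$. Hence $\bE[u(Z^h)]=u(z_h)+\cO(h)$.

Since $u-G$ vanishes on $[0,T]\times\partial D$, we have
$u-G=\rho\varphi$ with $\varphi$ bounded and continuous, and
$\varphi(z)=\bn_z(G)$. Also, $u(Z^h)=G(Z^h)$ if $\tau^h>T$, and $G(z_h)=0$
for small $h$. Therefore
\begin{equation}\label{eq:expand}
 h^{-1/2}\bE[G(Z^h)]=R_0\varphi(z_h)
 -\bE\big[R_N\varphi(Z^h)\ind{\tau^h\le T}\big]+\cO(\sqrt h).
\end{equation}
The finite-dimensional laws of $(R_k)$ converge to those of
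$(\sigma(y)(r+B(k)))$. Almost surely $N_r<\infty$ and $r+B(k)\ne0$ for all
$k\ge1$. It follows that $(N,R_N)\toDist(N_r,\sigma(y)(r+B(N_r)))$, that
$\bP(\tau^h\le T)\to1$, and that $Z^h\to z$ in probability.
Lemma~\ref{lem:one}(i) provides uniform integrability,
so~\eqref{eq:expand} tends to $\sigma(y)H(r)\bn_z(G)$.

The measures $\pi_h:=h^{-1/2}\bP_{z_h}(Z^h\in\cdot)$ thus converge vaguely
to $\sigma(y)H(r)\bn_z$ off $\Gamma\cup\{z\}$. By
Lemma~\ref{lem:one}(iii),
$\limsup_h\pi_h(|\cdot-z|>\eta)\le C\eta^{-3/2}$ for every $\eta>0$. So
their mass outside a neighborhood of $z$ is bounded, and none of it escapes
to infinity. The lemma follows once we show that no mass escapes to
$\Gamma$.

Let $\Gamma_\eta$ be the $\eta$-neighborhood of $\Gamma$, with $\eta$
small, and let $s'$ be a grid time nearest to $(s+T)/2$. The event
$Z^h\in\Gamma_\eta$ requires $\tau^h>s'$, which has probability
$\cO(\sqrt h)$ by Lemma~\ref{lem:one}(ii). Restart $Y^h$ and $Y$ from an
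arbitrary common point at time $s'$. If $Z^h\in\Gamma_\eta$, then one of
the following occurs:
\begin{itemize}
\item $\rho(Y^h)$ oscillates by more than $\eta^{1/4}$ on $[T-\eta,T]$;
\item $|\rho(Y^h(T))-\rho(Y(T))|>\eta^{1/4}$;
\item $|\rho(Y(T))|\le3\eta^{1/4}$.
\end{itemize}
By Doob's inequality and Theorem~\ref{thm:known}(a),(c), these events have
probabilities at most $C\eta^{1/2}$, $Ch\eta^{-1/2}$ and $C\eta^{1/4}$,
where $C$ may depend on $s$. The Markov property gives
$\limsup_h\pi_h(\Gamma_\eta)\le C\eta^{1/4}$, as required.
\end{proof}

\subsection{The coupled schemes}

For $h=h_\ell$ with $\ell\ge1$, write
\[
 (Y^+,\tau^+,Z^+):=(Y^h,\tau^h,Z^h),\qquad
 (Y^-,\tau^-,Z^-):=(Y^{2h},\tau^{2h},Z^{2h}),
\]
so that $\DlX=F(Z^+)-F(Z^-)$. Let $\theta$ be the stopping time
$\tau^+\wedge\tau^-$ rounded up to $2h\bN$. We say that the scheme $\pm$
\emph{survives} if $\tau^\pm>\theta$. At most one scheme survives.

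A survivor is likely to reach time $T$ when $\theta$ is close to $T$. We
first show that this situation is rare.

\begin{lemma}\label{lem:corner}
For all $\eta\ge h$, we have $\bP(T-\eta\le\theta\le T)\le C\eta^{3/4}$.
\end{lemma}

\begin{proof}
We may assume that $\eta$ is small. Put $r:=\eta^{2/5}$. Outside an event
of probability $\cO(\eta)$, the following two statements hold on $[0,T]$.
First, $|\rho(Y^\pm)-\rho(Y)|\le r/3$. Second, $\rho(Y)$ oscillates by at
most $r/3$ on each interval of length $3\eta$. Since
$\sqrt\eta/r=\eta^{1/10}$, this follows from high moment bounds, using
Theorem~\ref{thm:known}(a) and a union bound over $\cO(1/\eta)$ intervals.

Suppose in addition that $T-\eta\le\theta\le T$. Then
$\tau^+\wedge\tau^-\in[T-2\eta,T]$. At this time one scheme is outside $D$,
and at all earlier fine grid times $Y^+$ is inside $D$. Hence the event
\[
 E_r:=\Big\{\min_{[0,T]}\rho(Y)>-r,\ \rho(Y(T))\le r\Big\}
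\]
occurs. By Theorem~\ref{thm:known}(c), $\bP(E_r,\tau>T)\le Cr^2$.

Given $\cF_\tau$, with $\tau=T-t<T$, the event $E_r$ requires $\rho(Y)$ to
stay above $-r$ for a time $t/2$, and to lie in $[-r,r]$ after a further
time $t/2$. By~\eqref{eq:contsurv}, Theorem~\ref{thm:known}(c) and the
Markov property, this has probability at most $C\min(1,r^2/t)$. Since
$\tau$ has a bounded density,
\[
 \bP(E_r)\le Cr^2+C\int_0^T\min(1,r^2/t)\,dt\le Cr^2\log(1/r)
 \le C\eta^{3/4}. \qedhere
\]
\end{proof}

We next justify the Brownian model of Section~\ref{sec:mu}. On $\{\tau<T\}$
put
\[
 \Lambda_h^\pm:=\ind{\tau^\pm>\theta}\,
 H_\pm\Big(\frac{\rho(Y^\pm(\theta))}{\sigma(Y(\tau))\sqrt h}\Big).
\]

\begin{lemma}\label{lem:pair}
Under $\bP(\,\cdot\mid\tau<T)$, we have $\theta\to\tau$ in probability and
\[
 (Z,\Lambda_h^+,\Lambda_h^-)\toDist(Z,\Lambda^+,\Lambda^-).
\]
Here $\Lambda^\pm$ is given by~\eqref{eq:Lambda} with $w=w^\star$ and with
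$(B,\Upsilon)$ independent of $(W,U)$.
\end{lemma}

\begin{proof}
Let $\chi$ be the time $\inf\{t:\rho(Y(t))\le h^{2/5}\}\wedge T$ rounded up
to $2h\bN$. Almost surely $\chi\to\tau\wedge T$ and
$\ind{\chi<T}\to\ind{\tau<T}$. We may therefore condition on
$\{\chi<T\}\in\cF_\chi$ instead. On this event, both $\rho(Y(\chi))$ and
$\min_{[0,\chi]}\rho(Y)$ equal $h^{2/5}+\cO_{\bP}(\sqrt h)$. By
Theorem~\ref{thm:known}(a), with probability tending to one neither scheme
has left $D$ by time $\chi$.

Let $e$ be the unit vector in the direction of
$(b^\top\nabla\rho)(Y(\chi))$, chosen arbitrarily on the negligible event
that this vector vanishes. Define
\[
 B_h(t):=\frac{e\cdot(W(\chi+ht)-W(\chi))}{\sqrt h},\qquad
 R^\pm(t):=\frac{\rho(Y^\pm(\chi+ht))}{\sigma(Y(\chi))\sqrt h}.
\]
Then $B_h$ is a standard Brownian motion independent of $\cF_\chi$. Apply
It\^o's formula to $\rho(Y^\pm)$ on $[\chi,\chi+h^{3/4}]$. The drift is
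bounded, and the stochastic integrand differs from
$(b^\top\nabla\rho)(Y(\chi))$ by $\cO(h^{3/8})$ in $L^2$. Doob's inequality
gives
\begin{equation}\label{eq:freeze}
 \sup_{t\le h^{-1/4}}|R^\pm(t)-R^\pm(0)-B_h(t)|=\cO_{\bP}(h^{1/4}).
\end{equation}
Put $w_h:=R^+(0)-R^-(0)$. Taylor's formula and
Theorem~\ref{thm:known}(a),(b) show that
$(\chi,Y(\chi),w_h)\toDist(\tau,Y(\tau),w^\star)$.

Let $t_h$ be the first time at which $R^-(0)+B_h$ hits $1+|w_h|$. Given
$\cF_\chi$, it has the law of $A_h^2t_*$. Here $t_*$ is the hitting time of
$-1$ by a standard Brownian motion, and $A_h:=R^-(0)-1-|w_h|$ is positive
and of exact order $h^{-1/10}$ with probability tending to one. Hence
$t_h=\cO_{\bP}(h^{-1/5})$, which is well inside the range
of~\eqref{eq:freeze}. On $[0,t_h]$ we have $R^\pm(0)+B_h\ge1$, so with
probability tending to one neither scheme has stopped by time $\chi+ht_h$.

Since $t_*$ has a density and $A_h\to\infty$, the Riemann--Lebesgue lemma
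shows that the conditional law of $\Upsilon_h:=(-t_h)\bmod2$ given
$\cF_\chi$ tends, in probability, to the uniform law on $[0,2)$.
Furthermore, $B_h(t_h+\cdot)-B_h(t_h)$ is a Brownian motion independent of
$\cF_\chi$ and $t_h$. Together with~\eqref{eq:freeze}, this yields
\[
 \big(Z,\Upsilon_h,R^+(t_h+\cdot),R^-(t_h+\cdot)\big)\toDist
 (Z,\Upsilon,B^+,B^-)
\]
for locally uniform convergence of paths, with $w=w^\star$ on the right.

In the shifted time variable, the two grids are $\Upsilon_h+\bZ$ and
$\Upsilon_h+2\bZ$. Almost surely $\Upsilon\notin\{0,1\}$, the times $t^\pm$
are finite, and neither of $B^\pm$ vanishes at a grid time. At such a
configuration, $(\vartheta,\Lambda^+,\Lambda^-)$ depends continuously on
$(\Upsilon,B^+,B^-)$. The continuous mapping theorem shows that
$(\theta-\chi)/h-t_h$ is tight, so $\theta\to\tau$ in probability. As
$\sigma(Y(\chi))\to\sigma(Y(\tau))$, it also gives the asserted convergence
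in distribution.
\end{proof}

We can now identify the law of the level differences.

\begin{theorem}\label{thm:levels}
The measure $\mu$ is nonzero, has bounded support, and satisfies
$\int|x|^{3/2}\,d\mu<\infty$. For every continuous $\psi$ with
$\psi(x)=\cO(x^2)$ as $x\to0$,
\begin{equation}\label{eq:levels}
 \lim_{\ell\to\infty}h_\ell^{-1/2}\,\bE[\psi(\DlX)]=\int\psi\,d\mu .
\end{equation}
Moreover, $|\bE[\DlX]|+|\bE[X-X_\ell]|=\cO(h_\ell^{1/2})$.
\end{theorem}

\begin{proof}
Write $\Delta:=\DlX$ and $\cG:=\cF_{\theta\wedge T}$.

\textbf{Step 1: a uniformly integrable bound.} The variables
\[
 Q_h:=1+h^{-1/2}\Big(\sup_{t\le T}|Y^+(t)-Y^-(t)|
 +|Y^+(\tau^+\wedge T+h)-Y^+(\tau^+\wedge T)|\Big)
\]
are bounded in every $L^p$. We claim that
\begin{equation}\label{eq:dom}
 h^{-1/2}\Big(\bE[|\Delta|^{3/2}\mid\cG]+\big|\bE[\Delta\mid\cG]\big|\Big)
 \le\Phi_h:=CQ_h^{3/2}\Big(1+\frac{\ind{\theta\le T}}
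 {\sqrt{T-\theta\wedge T+h}}\Big).
\end{equation}
On $\{\theta>T\}$, the variable $\Delta=f(Y^+(T))-f(Y^-(T))$ is determined
by $\cG$ and $|\Delta|\le C\sqrt hQ_h$.

On $\{\theta\le T\}$ put
$z^\pm:=(\tau^\pm\wedge\theta,Y^\pm(\tau^\pm\wedge\theta))$. We have
$\tau^-\wedge\theta=\theta$ and $\tau^+\wedge\theta\in\{\theta-h,\theta\}$,
so $|z^+-z^-|\le C\sqrt hQ_h$. If no scheme survives, then
$\Delta=g(z^+)-g(z^-)$, and again $|\Delta|\le C\sqrt hQ_h$.

Suppose that the scheme $\pm$ survives. The position in $z^\mp$ lies
outside $D$, so
\begin{equation}\label{eq:close}
 \rho(Y^\pm(\theta))\le C\sqrt h\,Q_h .
\end{equation}
Given $\cG$, the survivor is an Euler scheme started at $z^\pm$, and
\[
 \pm\Delta=\big[g(Z^\pm)-g(z^\pm)\big]+\big[g(z^\pm)-g(z^\mp)\big]
 +(F-g)(Z^\pm).
\]
The first term is at most $C|Z^\pm-z^\pm|$ in modulus. By It\^o's formula,
its conditional mean is at most $C\,\bE[\tau^\pm\wedge T-\theta\mid\cG]$ in
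modulus. The second term is bounded by $C\sqrt hQ_h$, and the third by
$C\ind{\tau^\pm>T}$. Lemma~\ref{lem:one}(ii),(iii) and~\eqref{eq:close} now
give~\eqref{eq:dom}; when $\theta=T$, the bound on the third term is
trivial.

Summing the estimate of Lemma~\ref{lem:corner} over $\eta=2^kh$ shows that
the last factor in $\Phi_h$ is bounded in $L^p$ for every $p<3/2$. By
H\"older's inequality, $\Phi_h$ is bounded in $L^{5/4}$. In particular,
\begin{equation}\label{eq:moments}
 \bE[|\Delta|^{3/2}]+|\bE[\Delta]|\le C\sqrt h .
\end{equation}

\textbf{Step 2: convergence.} Let $\psi$ be continuous and zero near the
origin. Since $\Delta$ is uniformly bounded, \eqref{eq:dom} shows that the
variables $\Psi_h:=h^{-1/2}\bE[\psi(\Delta)\mid\cG]$ are uniformly
integrable. On $\{\tau>T\}$, with probability tending to one, $\theta>T$
and $\Psi_h=0$. The event $\{\tau=T\}$ is null.

On $\{\tau<T\}$, Lemma~\ref{lem:pair} gives $z^\pm\to Z$ in probability. We
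claim that on this event
\begin{equation}\label{eq:Psi}
 \Psi_h-\sigma(Y(\tau))\sum_\pm\Lambda_h^\pm\,m^\pm(Z)\to0
 \quad\text{in probability},\qquad
 m^\pm(z):=\bn_z\big(\psi(\pm(F-F(z)))\big).
\end{equation}
Any subsequence has a further subsequence along which $z^\pm\to Z$ almost
surely. Fix $A<\infty$ and an outcome, and consider the indices with
$Q_h\le A$. If no scheme survives, both terms in~\eqref{eq:Psi} vanish for
small $h$. Along the indices at which the scheme $\pm$ survives,
\eqref{eq:close} allows us to apply Lemma~\ref{lem:local} with starting
point $z^\pm$ and $G_h=\psi(\pm(F-g(z^\mp)))$. The coarse scheme has step
$2h$, which accounts for the definition of $H_-$. Hence the expression
in~\eqref{eq:Psi}, multiplied by $\ind{Q_h\le A}$, tends to zero almost
surely. As $Q_h$ is tight, \eqref{eq:Psi} follows.

The variable $Z$ does not depend on $h$. By Lusin's theorem, the
convergence in Lemma~\ref{lem:pair} therefore holds jointly with the
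finite measurable functions $m^\pm(Z)$. Thus
\[
 \Psi_h\toDist\ind{\tau<T}\,\sigma(Y(\tau))\sum_\pm\Lambda^\pm m^\pm(Z).
\]
Uniform integrability and
$\bE[\Lambda^\pm\mid W,U]=\kappa_\pm(w^\star)$ give~\eqref{eq:levels} for
this $\psi$.

The support of $\mu$ is bounded because $F$ is bounded.
From~\eqref{eq:moments} and monotone convergence we get
$\int|x|^{3/2}\,d\mu<\infty$. If $\psi(x)=\cO(x^2)$, the region
$|x|\le\eta$ contributes $\cO(\sqrt\eta)$ to either side
of~\eqref{eq:levels}, uniformly in $\ell$. A cutoff argument now
proves~\eqref{eq:levels} in general.

\textbf{Step 3: the bias.} We have $Z^+\to Z$ in probability. On
$\{\tau>T\}$ this follows from Theorem~\ref{thm:known}(a). On $\{\tau<T\}$
it follows from $z^+\to Z$, \eqref{eq:close} and
Lemma~\ref{lem:one}(iii). Since $Z\notin\Gamma$ almost surely,
$\bE[X_\ell]\to\bE[X]$. Summing~\eqref{eq:moments} over the levels above
$\ell$ gives $|\bE[X-X_\ell]|=\cO(h_\ell^{1/2})$.

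\textbf{Step 4: $\mu$ is nonzero.} By Theorem~\ref{thm:known}(d), the law
of $Z$ charges every nonempty relatively open subset of $\cP$, and
$\bn_{(s,y)}$ charges every such subset of $\cP\cap\{t>s\}$. Suppose that
$\mu=0$. Since $\kappa_->0$, for almost every value $z=(s,y)$ of $Z$ with
$s<T$ we have $F=F(z)$ almost everywhere for $\bn_z$. By continuity, $F$ is
then constant on $\cP\cap\{t>s\}$. There are such values $z$ with $s$
arbitrarily small, so $F$ is constant on $\cP$. Hence $X$ is almost surely
constant, contrary to Assumption~\ref{ass}(iii).
\end{proof}

\subsection{Limit laws of the MLMC estimator}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Theorem~\ref{thm:levels} with $\psi(x)=x^2$. Applying that
theorem to $\psi(x)=e^{iux}-1-iux$, and using
$|\bE[\DlX]|^2=\cO(h_\ell)$, we obtain
\[
 \log\bE\big[e^{iu(\DlX-\bE[\DlX])}\big]
 =h_\ell^{1/2}\Big(\int(e^{iux}-1-iux)\,\mu(dx)+o(1)\Big).
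\]
Consequently,
\begin{equation}\label{eq:onelevel}
 \sum_{i=1}^{M}\big(\DlX^i-\bE[\DlX]\big)\toDist J_0(t)\qquad
 \text{if }\ell\to\infty\text{ and }Mh_\ell^{1/2}\to t\in(0,\infty).
\end{equation}

For small $\epsilon$, the number $\lambda(\epsilon)$ stays in a compact
subset of $(0,\infty)$. It is therefore enough to prove (ii) along
sequences with $\lambda(\epsilon)\to\lambda$. Part (i) gives
$S_L\sim c_*\sqrt{V_LC_L}$. For fixed $j$, formula~\eqref{eq:M} then yields
$M_{L-j}\sim Kc_*\epsilon^{-2}V_L2^{3j/4}$, so that
\[
 M_L/M_{L-j}\to2^{-3j/4},\qquad
 M_{L-j}\,h_{L-j}^{1/2}\to2^{5j/4}K\lambda .
\]
Now write
\[
 M_L\big(\cA_{ML}-\bE[X_L]\big)=\sum_{j=0}^L\frac{M_L}{M_{L-j}}
 \sum_{i=1}^{M_{L-j}}\big(\Delta_{L-j}X^i-\bE[\Delta_{L-j}X]\big).
\]
The terms of the outer sum are independent. By~\eqref{eq:onelevel}, the
$j$th term converges in distribution to $2^{-3j/4}J_j(2^{5j/4}K\lambda)$,
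and by (i) its variance converges to $2^{-j/4}vK\lambda$. The terms with
$j\ge n$ have total variance
\[
 M_L^2\sum_{\ell\le L-n}\frac{V_\ell}{M_\ell}
 \le\frac{M_L^2\epsilon^2}{K}\,\frac{S_{L-n}}{S_L},
\]
whose upper limit is at most $C2^{-n/4}$. The series in~\eqref{eq:Xi}
converges in $L^2$, with $\Var(\Xi(t))=c_*vt$. Letting $n\to\infty$, we
find
\[
 M_L\big(\cA_{ML}-\bE[X_L]\big)\toDist\Xi(K\lambda),\qquad
 M_L^2\Var(\cA_{ML})\to c_*vK\lambda .
\]
Thus $\Var(\cA_{ML})\sim\epsilon^2/K$ and
$\widehat\cA_{ML}\toDist\widehat\Xi(K\lambda)$.

The process $\Xi$ is a L\'evy process with no Gaussian part. Its L\'evy
measure $\sum_j2^{5j/4}\mu(2^{3j/4}\,\cdot)$ has bounded support and
infinite mass. Hence $\Xi(t)$ has no atoms for
$t>0$~\cite[Theorem~27.4]{Sato}. It follows that the distribution functions
of both $\widehat\cA_{ML}$ and $\widehat\Xi(K\lambda(\epsilon))$ converge
uniformly to that of $\widehat\Xi(K\lambda)$. This proves (ii).

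For (iii), the fourth cumulant of $\widehat\Xi(t)$ is
\[
 \frac{\int x^4\,d\mu}{(1-2^{-7/4})\,c_*^2v^2\,t}>0 .
\]
The laws of $\widehat\Xi(t)$, $t>0$, are therefore non-Gaussian and
pairwise distinct. Every subsequential limit of $\widehat\cA_{ML}$ is one
of them. Finally,
$\log_2\lambda(\epsilon)\equiv\log_2(c_*vh_0)-2\log_2\epsilon\pmod1$, so
$\lambda(\epsilon)$ has more than one accumulation point as
$\epsilon\downarrow0$.
\end{proof}

\subsection{Probability of failure and other sample allocations}
\label{sec:conseq}

\begin{proof}[Proof of Corollary~\ref{cor:failure}]
Let $\mathcal I\subset(0,\infty)$ be a compact interval that contains
$\lambda(\epsilon)$ for all small $\epsilon$. It does not depend on $K$. By
Theorem~\ref{thm:main}(ii), the lower limit in question is at least
\[
 p(K):=\inf_{\lambda\in\mathcal I}
 \bP\big(|\Xi(K\lambda)|>K\sqrt{c_*v\lambda}\big).
\]
Replacing $\Xi$ by $-\Xi$ if necessary, we may assume that its third
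cumulant is nonnegative. Its jumps are bounded, and
$e^x-1-x>x^2/2+x^3/6$ for $x\ne0$. Hence
\[
 c_*vu^2/2<\log\bE[e^{u\Xi(1)}]<\infty\qquad\text{for all }u>0 .
\]
For $x>0$, the supremum in $I(x):=\sup_{u>0}(ux-\log\bE[e^{u\Xi(1)}])$ is
therefore attained. Thus $I$ is finite and continuous on $(0,\infty)$, and
$I(x)<x^2/(2c_*v)$. It follows that
\[
 q_0:=2\max_{\lambda\in\mathcal I}\lambda\,I\big(\sqrt{c_*v/\lambda}\big)<1 .
\]

Let $K_n\to\infty$ and $\lambda_n\to\lambda$ in $\mathcal I$, and take
$x>\sqrt{c_*v/\lambda}$. For large $n$, the event in the definition of
$p(K_n)$ at $\lambda_n$ contains $\{\Xi(K_n\lambda_n)>xK_n\lambda_n\}$. By
Cram\'er's large deviation theorem~\cite[Theorem~2.2.3]{DZ}, this event has
probability at least $\exp(-K_n(\lambda I(x)+o(1)))$. Non-integer times
cause no difficulty, since the increment over the last fractional interval
is independent and has bounded variance. Letting
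$x\downarrow\sqrt{c_*v/\lambda}$ and using the compactness of $\mathcal I$,
we get $\liminf_{K\to\infty}K^{-1}\log p(K)\ge-q_0/2$. Since
$K_\delta\sim2\log(1/\delta)$, any $q\in(q_0,1)$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alloc}]
The cost bound gives $M_L\le Ch_L\epsilon^{-3}$. The variance bound and
Theorem~\ref{thm:main}(i) give
$ch_L^{1/2}/M_L\le\Var(\cA_{ML})\le C\epsilon^2$. Together with
$h_L=\cO(\epsilon^2)$, these inequalities force
\[
 h_L=\Theta(\epsilon^2),\qquad M_L=\Theta(\epsilon^{-1}),\qquad
 \Var(\cA_{ML})=\Theta(\epsilon^2).
\]
Along a subsequence, $M_Lh_L^{1/2}\to t$ and
$M_L\sqrt{\Var(\cA_{ML})}\to t'$, with $t,t'\in(0,\infty)$.
By~\eqref{eq:onelevel}, the centered contribution of level $L$ to
$\widehat\cA_{ML}$ converges to $J_0(t)/t'$, which is not Gaussian. The
contribution of the other levels is independent of it and has variance at
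most one, so it converges along a further subsequence. By Cram\'er's
decomposition theorem~\cite[Section~XV.8]{Feller}, a sum of two independent
variables is Gaussian only if both are, constants being allowed. The limit
is therefore not $\cN(0,1)$.

For the converse, Theorem~\ref{thm:main}(i) and~\eqref{eq:M} give
$M_\ell\ge cK/\epsilon$ for every $\ell\le L$ with $V_\ell>0$, and
$\Var(\cA_{ML})\ge V_L/M_L\ge c\epsilon^2/K$. As the $\DlX$ are uniformly
bounded, each centered summand of $\widehat\cA_{ML}$ is at most $C/\sqrt K$
in modulus. Lindeberg's condition follows. The cost is at most
$K\epsilon^{-2}S_L^2+\sum_{\ell\le L}C_\ell=\cO(K\epsilon^{-3})$.
\end{proof}

\end{document}
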